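# Growth of the Tracking Error with Network Size for Distributed Velocity Observers under Switching Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the tracking error of the observer-based leader-following law of Hong, Chen and Bushnell depends on the number $n$ of followers. Every follower is subject to bounded disturbances, and the topology switches among weighted undirected graphs whose grounded Laplacians have eigenvalues in a fixed positive interval. For fixed gains that give exponential stability uniformly in $n$, the worst error of a single follower is shown to be $n^{\theta+o(1)}$ with $0<\theta<1/2$. The exponent is found explicitly in a limit of large eigenvalue ratio and large velocity gain, by means of a nonquadratic common Lyapunov function and a matching switching schedule. For the original gain rule with its smallest position gain, the limiting exponent is about $0.187$, against $0.070$ for fixed topologies. Finally, if the velocity gain is large enough, a suitable observer gain of order $1/\log n$ reduces the error to order $\log n$, and no observer gain gives a smaller order.

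## 1 Introduction

Leader-following is a basic coordination task for networks of mobile agents. If the leader's velocity cannot be measured, the followers must estimate it from relative positions. Hong, Hu and Gao (2006) did this for first-order followers, and Hong, Chen and Bushnell (2008, 2018) gave a reduced-order observer for second-order followers. The latter design has a quadratic common Lyapunov function (CLF), and its gains depend on the network only through two eigenvalue bounds. Their second theorem bounds the error of each follower under bounded disturbances, but does not say how the bound depends on the number $n$ of followers. With the eigenvalue bounds fixed, the CLF gives a root-mean-square error that is bounded in $n$, and hence an error $O(\sqrt n)$ for the worst follower.

Dependence on network size has mainly been studied for fixed topologies. Examples are string instability (Seiler, Pant, & Hedrick, 2004), coherence (Bamieh et al., 2012; Tegling & Sandberg, 2017) and loss of stability in growing networks (Tegling, Bamieh, & Sandberg, 2023). Besselink and Knorn (2018) study per-agent bounds that are independent of size. The closest results are those of Tangerman, Veerman and Stošić (2012) and Herman et al. (2015, 2017). They show that a platoon with two integrators in the loop and eigenvalues bounded away from zero amplifies disturbances exponentially in its length. A tree behaves like such a platoon of length $\log n$, so their mechanism already points to a power of $n$. It gives neither the optimal power over all graphs nor the effect of switching. Recent work on switching networks, such as Chen, Liu and Huang (2026), concerns convergence under weak connectivity.

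The aim here is to find the true growth under switching. Theorem 1 shows that, for uniformly stabilizing gains, the error follows a power law whose exponent is the reciprocal of a critical $\ell_p$ index. Theorem 2, the main result, computes the exponent in the limit of large eigenvalue ratio and large velocity gain. Theorem 3 shows that in the same limit the exponent for fixed topologies is strictly smaller. Theorem 4 shows how to tune the observer gain when $n$ is known. The effect behind Theorem 2 is that switching lets two groups of followers exchange positions almost without loss, while each keeps its own internal states.

## 2 Preliminaries

Consider a leader, labelled $0$, and $n$ followers with scalar positions:

$$\dot x_0=v_0,\quad \dot v_0=u_0,\qquad \dot x_i=v_i+\delta_i^1,\quad \dot v_i=u_i+\delta_i^2 . \tag{1}$$

The followers know $u_0$ but not $v_0$, and $|\delta_i^j|\le\Delta$. A topology consists of weights $a_{ij}=a_{ji}\ge0$ between followers and weights $b_i=a_{i0}\ge0$ to the leader. Its *grounded Laplacian* is $H=L+B$, where $L$ is the Laplacian of the followers and $B=\mathrm{diag}(b_i)$.

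Fix $0<\underline\lambda<\bar\lambda$. A topology is *admissible* if the eigenvalues of $H$ lie in $[\underline\lambda,\bar\lambda]$. An admissible switching signal selects among finitely many admissible topologies, each with its own weights, and has some positive dwell time.

Write $\|\cdot\|_p$ for the $\ell_p$ norm and the induced matrix norm. A grounded Laplacian $K\le MI$ has $K_{ii}\le M$, so $\|K\|_p\le2M$ for all $p$. The letters $c,C$ denote positive constants independent of $n$ and of the switching. For $2\le p<\infty$ put

$$y=1-\frac2p,\qquad \phi(s)=|s|^{p-2}s,\qquad \chi(y)=\max_{x\ge0}\frac{\sinh^2(yx)}{\cosh^2x}. \tag{2}$$

The map $\phi$ acts on vectors entrywise. The function $\chi$ increases continuously from $0$ to $1$ on $[0,1)$.

Four lemmas are needed. The first is the restricted weak-type interpolation theorem of Stein and Weiss (1959), stated for matrices.

**Lemma 1.** Let $2<p'<p<\infty$. Suppose that a real square matrix $T$ satisfies $\|T\|_2\le R$ and $|\mathbf 1_{S'}^TT\mathbf 1_S|\le R|S|^{1/p}|S'|^{1-1/p}$ for all index sets $S,S'$. Then $\|T\|_{p'}\le CR$, where $C$ depends only on $p$ and $p'$.

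The second combines the Stroock–Varopoulos inequality (Varopoulos, 1985) with the classical sector estimate for symmetric Markov generators (see Haase, Kunstmann, & Vogt, 2016).

**Lemma 2.** Let $K\ge\mu I$ be a grounded Laplacian, $\mu>0$, and let $f\in\mathbb C^n$ with $\|f\|_p=1$. Put $X+\mathrm iY=\sum_i(Kf)_i\overline{\phi(f_i)}$. Then, for some $\alpha\ge\mu$,

$$X\ge\alpha(1-y^2),\qquad Y^2\le4y^2\alpha\,[X-\alpha(1-y^2)].$$

*Proof:* With $f_0=0$, the sum equals $\sum a_{ij}(f_i-f_j)\overline{(\phi(f_i)-\phi(f_j))}$, taken over all edges. Let $g(t)$, $0\le t\le1$, run along the segment from $f_j$ to $f_i$, and write $\dot g/g=u+\mathrm iv$ where $g\ne0$. Then

$$\dot g\,\overline{\tfrac{d}{dt}\phi(g)}=|g|^p\,[(p-1)u^2+v^2+\mathrm i(p-2)uv].$$

Set $U_1=\sum a_{ij}\int|g|^pu^2$ and $U_2=\sum a_{ij}\int|g|^pv^2$. It follows that $X=(p-1)U_1+U_2$ and $Y^2\le(p-2)^2U_1U_2$. The claim holds with

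$$\alpha=\frac{p^2}{4}U_1=\sum a_{ij}\int\Big(\frac{d}{dt}|g|^{p/2}\Big)^2\ge\sum a_{ij}\big(|f_i|^{p/2}-|f_j|^{p/2}\big)^2\ge\mu.\qquad∎$$

The third supplies the CLF. The use of a homogeneous function that is extremal for two-point distributions follows Burkholder (1984).

**Lemma 3.** For every $\gamma>0$ there is $C_1>0$ such that, for all real $\xi,r$,

$$(\phi(\xi)+C_1\phi(r))(\xi-r)\le(1+\chi(y)+\gamma)|\xi|^p-\gamma|r|^p. \tag{3}$$

*Proof:* Let $\psi(s)=\chi|s|^p+\phi(s)$ and $C_0=\inf_{b>1}\psi(b)/(b-1)\ge1$. We claim that $C_0(s-1)\le\psi(s)$ for all real $s$. This is clear for $s\ge0$.

For $s<0$ it suffices to show that $\varrho\psi(b)+\psi(s)\ge0$ for every $b>1$, where $\varrho=(1-s)/(b-1)$. Write $s=-tb$, so that $b=(\varrho+1)/(\varrho-t)$. The required inequality becomes

$$\chi\ge\frac{(\varrho-t)(t^{p-1}-\varrho)}{(\varrho+1)(\varrho+t^p)}=\frac{t+t^{p-1}-\Sigma}{1+t^p+\Sigma},\qquad \Sigma=\varrho+\frac{t^p}{\varrho}\ge2t^{p/2}.$$

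The fraction decreases in $\Sigma$. At $\Sigma=2t^{p/2}$ it equals $\sinh^2(yx)/\cosh^2x$ with $e^x=t^{p/4}$. This proves the claim.

By homogeneity, $(\phi(\xi)+C_0\phi(r))(\xi-r)\le(1+\chi)|\xi|^p$. Add the convexity inequality $p\gamma\,\phi(r)(\xi-r)\le\gamma(|\xi|^p-|r|^p)$ and take $C_1=C_0+p\gamma$. ∎

The lower bounds use *layered graphs*. Given $\mu,\beta>0$, put $q=e^{4\beta}$ and $h=\mu/(\sqrt q-1)^2$. Take layers $\mathcal V_0,\dots,\mathcal V_{J-1}$ of sizes $n_0\ge1$ and $n_{j+1}=\lceil qn_j\rceil$. For fixed $n_0$ there are $O(q^J)$ agents. Join every agent of $\mathcal V_j$ to every agent of $\mathcal V_{j+1}$ with weight $hq/n_{j+1}$. Join every agent of the last layer to the leader with weight $hq$. On a vector with value $f_j$ on $\mathcal V_j$, the grounded Laplacian acts by

$$(Kf)_j=hq(f_j-f_{j+1})+h_j(f_j-f_{j-1}), \tag{4}$$

with the convention $f_J=0$. Here $h_0=0$ and $h_j=hqn_{j-1}/n_j\le h$, and $h_j\to h$.

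**Lemma 4.** The eigenvalues of $K$ lie in $[\mu,\mu\coth^2\beta]$. If $h_j=h$ and $y$ is any complex number, the sequence $f_j=q^{-j(1-y)/2}$ makes the right side of (4) equal to $\Lambda_\beta(y)f_j$, where

$$\Lambda_\beta(y)=\mu\Big(1-\frac{\sinh^2\beta y}{\sinh^2\beta}\Big)\longrightarrow\mu(1-y^2)\quad(\beta\to0). \tag{5}$$

*Proof:* After diagonal scaling by $q^{-j/2}$, the Gershgorin discs have centers $hq+h_j$ and radii at most $(h+h_j)\sqrt q$. Thus the eigenvalues lie between $h(\sqrt q-1)^2=\mu$ and $h(\sqrt q+1)^2=\mu\coth^2\beta$. Formula (5) follows by substitution. ∎

## 3 Main Results

Let $e_i=\sum_{j=0}^na_{ij}(x_i-x_j)$. The control law and observer of Hong, Chen and Bushnell (2018), with the free observer gain of their Remark 2, are

$$u_i=u_0-k(v_i-\hat v_i)-le_i,\qquad \dot{\hat v}_i=u_0-k_0e_i. \tag{6}$$

Take $k>0$ and $0<k_0<l$, which is the range of stability for a fixed topology.

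Define $c_n$ as the supremum of $\limsup_{t\to\infty}\max_i|x_i-x_0|$ over admissible switching signals, initial states and disturbances with $\Delta=1$. By linearity, $c_n\Delta$ is the best bound on the position error. Let $c_n^0\le c_n$ be the same supremum over fixed admissible topologies. Call a follower *idle* if its only link goes to the leader, with weight $\underline\lambda$. Adding idle followers shows that both sequences are nondecreasing.

Set $\omega_0=kk_0/l$ and

$$\varepsilon=\frac{k_0}{l},\qquad K=\frac{l}{k\omega_0}H,\qquad \mu=\frac{l^2\underline\lambda}{k^2k_0},\qquad M=\frac{l^2\bar\lambda}{k^2k_0}. \tag{7}$$

Then $K$ has eigenvalues in $[\mu,M]$, and $\varepsilon M=l\bar\lambda/k^2$. Put $\xi_i=x_i-x_0$, $\eta_i=(v_i-v_0)/\omega_0$ and $\zeta_i=(\hat v_i-v_0)/\omega_0$. With $\omega_0t$ as the new time, the closed loop is

$$\dot\xi=\eta+d_1,\qquad \varepsilon\dot\eta=-K\xi-\eta+\zeta+d_2,\qquad \dot\zeta=-K\xi, \tag{8}$$

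where $d_1=\delta^1/\omega_0$ and $d_2=\delta^2/(k\omega_0)$. The noise-free system matrix has the form $A\otimes I-\mathbf b\mathbf c^T\otimes K$, with

$$\mathbf c^T(sI-A)^{-1}\mathbf b=\frac{s+1}{s^2(\varepsilon s+1)}.$$

Since $\varepsilon<1$, the triple $(A,\mathbf b,\mathbf c^T)$ is minimal.

Call $p$ *stable* if the transition matrices of (8) satisfy $\|\Phi(t,s)\|_p\le Ce^{-c(t-s)}$ for all $n$ and all admissible switching. Variation of constants gives

$$c_n\le Cn^{1/p}\quad\text{for every stable }p. \tag{9}$$

**Remark 1.** The original gain rule is

$$l\ge2/\underline\lambda,\qquad k\ge4+l\bar\lambda,\qquad k_0=l/k^2. \tag{10}$$

It gives $\mu=l\underline\lambda\ge2$, $M=l\bar\lambda$ and $\varepsilon M\le1/k\le1/M$. The CLF in Theorem 1 of Hong, Chen and Bushnell (2018) has the form $z^T(P\otimes I)z$. Its derivative splits into $3\times3$ blocks that are negative definite throughout $[\underline\lambda,\bar\lambda]$. Hence $p=2$ is stable under (10).

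We first estimate the response to a sinusoid, using the product formula familiar from platoons (Herman et al., 2017). The matrix $A-\lambda\mathbf b\mathbf c^T$ has the eigenvalue $\mathrm i\omega$ exactly when $\lambda$ equals

$$\lambda_\varepsilon(\omega)=\frac{\omega^2(1+\mathrm i\varepsilon\omega)}{1+\mathrm i\omega}.$$

**Lemma 5.** Take a layered graph with $J$ layers, at most $n$ agents and $\mu\coth^2\beta\le M$. Let $\omega>0$ and $\lambda=\lambda_\varepsilon(\omega)$. Starting from $f_0=1$, define $f_1,\dots,f_J$ by equating the right side of (4) to $\lambda f_j$. Then

$$c_n^0\ge\frac{\omega\,(|f_J|^{-1}-1)}{k\omega_0|\lambda|\sqrt{1+\omega^2}}. \tag{11}$$

If $\omega^2\le\min\{1,\mu/2\}$, then

$$c_n^0\ge\frac{M}{\sqrt2\,l\bar\lambda\,\omega}\big(e^{J\omega^2/(4M)}-1\big). \tag{12}$$

*Proof:* The vector $g$ with value $f_j-f_J$ on $\mathcal V_j$ satisfies $(K-\lambda I)g=\lambda f_J\mathbf 1$. As a function of $\lambda$, the number $f_J$ is a polynomial of degree $J$. It equals $1$ at $\lambda=0$, and its zeros $\lambda_i$ are eigenvalues of $K$. Thus $f_J=\prod_i(1-\lambda/\lambda_i)$.

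For $\delta^1=0$ and $\delta^2=\mathbf 1\cos\omega t$, the steady-state complex amplitude of $\xi$ is

$$\frac{\mathrm i\omega}{k\omega_0(1+\mathrm i\omega)}(K-\lambda I)^{-1}\mathbf 1.$$

Evaluating it on $\mathcal V_0$ gives (11).

Under the extra condition, $\omega^2/\sqrt2\le|\lambda|\le\omega^2$ and $|\arg\lambda|\le\pi/4$. Hence $\operatorname{Re}\lambda\ge\omega^2/2$ and $|\lambda|^2\le\mu\operatorname{Re}\lambda$. Therefore $|1-\lambda/\lambda_i|^2\le1-\operatorname{Re}\lambda/\lambda_i\le e^{-\omega^2/(2M)}$, and (12) follows. ∎

Next we show how a finite switching schedule generates a power law. An *amplifier* is a finite schedule of topologies on a finite set of agents, together with nonempty sets $S$ of input agents and $S'$ of output agents. Start all input agents in one common state and all other agents at zero, with no disturbance. Let $G$ be the matrix that maps this common state to the mean final state over $S'$, and put $\nu=|S|/|S'|$. The amplifier has *index* $p$ if

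$$\nu>1\quad\text{and}\quad\rho(G)>\nu^{1/p},$$

where $\rho$ is the spectral radius.

The same definition applies to the reduced system obtained from the noise-free form of (8) at $\varepsilon=0$. With $r=\xi-\zeta$, it is

$$\dot\xi=(I-K)\xi-r,\qquad \dot r=\xi-r. \tag{13}$$

In (13), all grounded Laplacians $K\ge\mu I$ are allowed.

**Lemma 6.** (a) Let $2<p'<p$. If the transition matrices of (8), over all $n$, are bounded in $\ell_2$ and unbounded in $\ell_{p'}$, then there is an amplifier of index $p$. The same holds for (13).

(b) If $2$ is stable and (8) has an amplifier of index $p$, then $c_n\ge cn^{1/p}$ for all large $n$.

*Proof:* (a) Apply Lemma 1 to the $n\times n$ blocks of the transition matrices. For arbitrarily large $R$, there is an amplifier with $\|G\|_2\ge R\nu^{1/p}$. The $\ell_2$ bound gives $\|G\|_2\le C\nu^{1/2}$, so $\nu>1$ when $R$ is large.

It remains to replace the norm by the spectral radius. Consider the transition matrices of one follower whose leader weight switches in $[\mu,M]$. Their linear span is an algebra containing $I$, $A-\mu\mathbf b\mathbf c^T$ and $A-M\mathbf b\mathbf c^T$. It therefore contains every $A^i\mathbf b\mathbf c^TA^j$, and by minimality it is the full matrix algebra.

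Choose a basis of this algebra among the transition matrices. For every $G$, some basis element $W$ has $|\operatorname{tr}(WG)|\ge c\|G\|_2$. Running the schedule of $W$ on all agents after the amplifier replaces $G$ by $WG$. Then $\rho(WG)\ge cR\nu^{1/p}/3>\nu^{1/p}$ for large $R$.

The proof for (13) is the same, since its transfer function $(s+1)/s^2$ has no cancellation.

(b) Run $J$ stages in succession. Stage $j$ consists of $N_j$ disjoint copies of the amplifier, where $N_J=1$ and $N_j=\lceil\nu N_{j+1}\rceil$. Agents outside the current stage are idle. The inputs of the first stage start in a state $z_0$, and all other agents start at zero.

Fill the $N_{j+1}|S|$ input places of stage $j+1$ by a uniformly random injection into the $N_j|S'|$ outputs of stage $j$. Fill its remaining places with unused agents, which are still at zero. At most $C\nu^J$ agents are needed in total.

By linearity, the expected mean output state of the last stage is $G^Jz_0$. Choose $z_0$ with $|G^Jz_0|\ge\rho(G)^J|z_0|$. For some deterministic choice of the injections, one agent then ends with a state of norm at least $\nu^{J/p}|z_0|$.

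An idle follower is controllable from $\delta^2$ and observable from $\xi$. So a preliminary idle interval of unit length suffices to reach $z_0$, with $|z_0|=c$, from rest using $|\delta^2|\le1$. During a final idle interval of unit length, the selected agent attains $|\xi_i|\ge c\nu^{J/p}$.

Repeat this whole schedule periodically, with idle pauses between rounds. Since $2$ is stable, long pauses make the total effect of earlier rounds as small as desired. Thus $c_n\ge c\nu^{J/p}$ whenever $n\ge C\nu^J$. ∎

**Theorem 1.** Fix $\underline\lambda<\bar\lambda$ and gains for which $p=2$ is stable, for example those of (10). Let $p_*$ be the supremum of the stable $p$. Then $2<p_*<\infty$, and

$$c_n=n^{\theta+o(1)}\qquad\text{with}\qquad\theta=1/p_*.$$

*Proof:* Take $n_0=1$ and $\coth^2\beta=M/\mu$ in Lemma 5. One can have $J\ge c\log n$, so (12) bounds $c_n$ below by a positive power of $n$. By (9), $p_*<\infty$.

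Since $\|K\|_\infty\le2M$, we have $\|\Phi(t,s)\|_\infty\le e^{C(t-s)}$. Riesz–Thorin interpolation with the $\ell_2$ estimate shows that some $p>2$ is stable. Also, (9) gives $\limsup\log c_n/\log n\le1/p_*$.

Now let $p>p'>p_*$. The transition matrices are unbounded in $\ell_{p'}$, since otherwise interpolation would make every exponent in $[2,p')$ stable. Lemma 6 gives $c_n\ge cn^{1/p}$. Let $p\downarrow p_*$. ∎

We now compute the exponent. For $\mu>1$, let $\theta_s(\mu)$ be the root in $(0,1/2)$ of

$$4\mu\,\theta(1-\theta)=1+\max_{x\ge0}\frac{\sinh^2((1-2\theta)x)}{\cosh^2x}. \tag{14}$$

The root exists and is unique. Indeed, the left side increases from $0$ to $\mu$, while the right side decreases from $2$ to $1$. For $\theta=1/p$, the equation reads $\mu(1-y^2)=1+\chi(y)$.

**Theorem 2.** Let $\mu>1$ and $\gamma_0>0$. There are $\epsilon_0,M_0>0$, depending only on $\mu$ and $\gamma_0$, with the following properties.

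(i) If $\varepsilon M\le\epsilon_0$, then $p=2$ is stable and $\theta\le\theta_s(\mu)+\gamma_0$.

(ii) If also $M\ge M_0$, then $\theta\ge\theta_s(\mu)-\gamma_0$.

In particular, under (10) with $l\underline\lambda=\mu$ fixed, $\theta\to\theta_s(\mu)$ as $\bar\lambda/\underline\lambda\to\infty$.

*Proof of (i):* By (9), it suffices to show that each $p\in[2,1/\theta_s)$ is stable when $\varepsilon M$ is small. For such $p$ we have $\mu(1-y^2)>1+\chi$.

Put $w=\xi+2\varepsilon\eta$ and $r=\xi+\varepsilon\eta-\zeta$. Then $\zeta=(\xi+w)/2-r$, and (8) becomes

$$\dot\xi=\frac{w-\xi}{2\varepsilon}+d_1,\qquad \dot w=\frac{\xi-w}{2\varepsilon}-2K\xi+2\zeta+d_1+2d_2,\qquad \dot r=\zeta+d_1+d_2. \tag{15}$$

Let $0<\gamma\le1$, take $C_1$ from Lemma 3, and define

$$V=\frac1p\Big(\tfrac12\|\xi\|_p^p+\tfrac12\|w\|_p^p+C_1\|r\|_p^p\Big).$$

Write $\Gamma(s,t)=(\phi(s)-\phi(t))(s-t)\ge0$. With $\xi_0=0$, set

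$$\mathcal D=\sum_i\Gamma(w_i,\xi_i),\qquad \mathcal E=\phi(\xi)^TK\xi=\sum_{\text{edges}}a_{ij}\Gamma(\xi_i,\xi_j).$$

In the absence of disturbances,

$$\dot V=-\frac{\mathcal D}{4\varepsilon}-\mathcal E-(\phi(w)-\phi(\xi))^TK\xi+(\phi(w)+C_1\phi(r))^T\zeta. \tag{16}$$

To bound the third term, use the shifted Young inequality (cf. Diening & Ettwein, 2008)

$$|\phi(w)-\phi(s)|\,|s-t|\le\gamma^{-1}\Gamma(w,s)+C_p\gamma\,\Gamma(s,t)$$

for real $w,s,t$, where $C_p$ depends only on $p$. This is immediate if $\gamma|s-t|\le|w-s|$. Otherwise the left side is at most $(p-1)\gamma(|s|+|s-t|)^{p-2}(s-t)^2$. That quantity is at most $C_p\gamma\Gamma(s,t)$, because $\int_0^1\phi'(s+u(t-s))\,du$ is continuous, homogeneous of degree $p-2$, and positive away from the origin. Summing over links and using $K_{ii}\le M$ gives

$$|(\phi(w)-\phi(\xi))^TK\xi|\le\frac M\gamma\,\mathcal D+2C_p\gamma\,\mathcal E.$$

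For the last term of (16), consider the function of three real variables

$$\Psi=(\phi(w)+C_1\phi(r))\Big(\frac{\xi+w}{2}-r\Big)-(1+\chi+2\gamma)|\xi|^p.$$

It is continuous and homogeneous of degree $p$. By (3), it is negative at all nonzero points where $\Gamma(w,\xi)=0$. Compactness of the unit sphere gives $C_2$ such that

$$\Psi\le C_2\Gamma(w,\xi)-c(|\xi|^p+|w|^p+|r|^p).$$

Lemma 2 gives $\mathcal E\ge\mu(1-y^2)\|\xi\|_p^p$. Choose $\gamma$ so small that $(1-2C_p\gamma)\mu(1-y^2)\ge1+\chi+2\gamma$. Then

$$\dot V\le-\Big(\frac1{4\varepsilon}-\frac M\gamma-C_2\Big)\mathcal D-cV.$$

Since $M>1$, the bracket is nonnegative when $4\varepsilon M(\gamma^{-1}+C_2)\le1$. Thus $V$ is a CLF with constants independent of $n$, and $p$ is stable.

*Proof of (ii):* Fix $p>1/\theta_s$, so that $\mu(1-y^2)<1+\chi$. We show that the transition matrices of the reduced system (13) are unbounded in $\ell_p$. Suppose, to the contrary, that all of them have norm at most $R$.

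*Step 1: exchange of positions.* Let $\mathcal T_n$ be the closure of the set of transition matrices on $n$ agents. It is closed under products, and its elements have norm at most $R$.

Link two agents with weight $g^2$, link all agents to the leader with weight $\mu$, and run for time $1/g$. Letting $g\to\infty$ shows that $\mathcal T_n$ contains the map that averages the two values of $\xi$ and changes nothing else.

Such averages can nearly exchange the values of two large groups. This is the principle of the counter-current heat exchanger (see Mishchenko & Pshenichka, 2017). Take $N$ agents with $\xi=1$ and $N$ agents with $\xi=0$. Average the $i$th agent of the first group with the $j$th of the second, for all pairs $(i,j)$ in lexicographic order. Their common value after this meeting satisfies

$$u(i,j)=\tfrac12[u(i,j-1)+u(i-1,j)],\qquad u(i,0)=1,\quad u(0,j)=0.$$

Hence $u(i,j)$ is the probability that a fair coin shows $j$ heads before $i$ tails. The final values are $u(i,N)$ in the first group and $u(N,j)$ in the second. By the law of large numbers, these tend uniformly to $0$ and $1$ for $i,j\le(1-\gamma)N$, for each $\gamma>0$. All values stay in $[0,1]$.

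Let $E_N$ be the $\ell_p$ isometry that replaces each agent by $N$ copies and divides the states by $N^{1/p}$. For a permutation matrix $\Pi$, write $\hat\Pi=\mathrm{diag}(\Pi,I)$, which permutes $\xi$ and fixes $r$. By the preceding paragraph and linearity, each transposition $\Pi$ admits $T_N\in\mathcal T_{nN}$ with

$$\|T_NE_N-E_N\hat\Pi\|_p\to0.$$

For $T\in\mathcal T_n$, running $N$ disjoint copies gives $T_N\in\mathcal T_{nN}$ with $T_NE_N=E_NT$. Telescoping and letting $N\to\infty$, we conclude that every finite product of matrices $\hat\Pi$ and elements of $\mathcal T_n$ has norm at most $R$.

*Step 2: convexification.* Define

$$F(K,D)=\begin{pmatrix}I-K&-D\\ D^T&-I\end{pmatrix}.$$

System (13) has matrix $F(K,I)$, and $F(K,\Pi)=\hat\Pi F(\Pi^TK\Pi,I)\hat\Pi^T$. Every doubly stochastic matrix is a convex combination of permutation matrices. By Step 1 and the Lie product formula,

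$$\|e^{tF(K,D)}\|_p\le R\qquad(t\ge0) \tag{17}$$

for all doubly stochastic $D$.

The bound extends to every real $D$ whose absolute row and column sums are at most $1$. To see this, choose a doubly stochastic $Q$ with $Q_{ij}\ge|D_{ij}|$. Apply (17) on $2n$ agents to

$$\begin{pmatrix}K&0\\0&K\end{pmatrix}\quad\text{and}\quad\frac12\begin{pmatrix}Q+D&Q-D\\Q-D&Q+D\end{pmatrix},$$

and restrict to states that are opposite on the two halves. Taking Laplace transforms now gives

$$\|z\|_p\le\frac Rs\,\|(sI-F(K,D))z\|_p\qquad(s>0). \tag{18}$$

*Step 3: an approximately growing mode.* By (2) and (5), there are a rational $q=e^{4\beta}>1$ and an integer $m\ge1$ such that

$$\Lambda_\beta(y)<1+\kappa^2,\qquad\text{where }\ \kappa=\frac{\sinh(2\beta my)}{\cosh(2\beta m)}.$$

Let $K$ belong to a layered graph with $J$ layers. Choose $n_0$ so that $n_j=n_0q^j$ exactly. Put

$$D_{ii'}=-D_{i'i}=\frac1{n_j+n_{j+m}}\qquad(i\in\mathcal V_{j+m},\ i'\in\mathcal V_j),$$

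and let all other entries vanish. The absolute row and column sums of $D$ are at most $1$.

Let $f$ have value $f_j=q^{-j/p}$ on $\mathcal V_j$, so each layer contributes $n_0$ to $\|f\|_p^p$. On all layers except the first $m$ and the last $m$,

$$Kf=\Lambda_\beta(y)f,\qquad Df=\frac{q^{m/p}-q^{m-m/p}}{1+q^m}\,f=-\kappa f,\qquad D^Tf=\kappa f.$$

On these layers, $F(K,D)$ acts on the coefficients of $(a_1f,a_2f)$ through the matrix

$$\begin{pmatrix}1-\Lambda_\beta(y)&\kappa\\ \kappa&-1\end{pmatrix}.$$

Its determinant is negative, so it has an eigenvalue $s>0$. Take a corresponding eigenvector $(a_1,a_2)$ and put $z=(a_1f,a_2f)$.

The residual $(sI-F(K,D))z$ is supported on $2m$ layers. Its entries on $\mathcal V_j$ are at most $Cf_j$ in modulus, with $C$ independent of $J$ and $n_0$. Its norm is therefore $O(J^{-1/p})\|z\|_p$. For large $J$ this contradicts (18).

*Step 4: return to the full system.* The quantity $\|\xi\|_2^2+\|r\|_2^2$ is nonincreasing along (13), because $\mu>1$. By Lemma 6(a), system (13) has an amplifier of index $p_1$ for every $p_1>p$. Fix one, and let $M_0$ bound the eigenvalues of its finitely many topologies.

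Apply the same schedule to (8) and let $\varepsilon\to0$. By Tikhonov's theorem (Kokotović, Khalil, & O'Reilly, 1986), the transition matrix on each interval converges. The limit ignores the initial $\eta$ and advances $(\xi,\zeta)$ by the reduced dynamics.

The amplifier matrix of (8) therefore tends to a matrix with zero $\eta$-column, whose $(\xi,\zeta)$ block is similar to the reduced amplifier matrix. Its spectral radius exceeds $\nu^{1/p_1}$ for small $\varepsilon$. Since $\varepsilon<\varepsilon M$, Lemma 6(b) gives $\theta\ge1/p_1$ when $M\ge M_0$ and $\varepsilon M$ is small. Choose $p$ and $p_1$ close to $1/\theta_s$.

The last assertion of the theorem follows from Remark 1. ∎

**Remark 2.** The lower bound does not require fast switching in physical time. The amplifier of Step 4 is fixed in the time scale of (8), and Lemma 6(b) adds only idle intervals of length at least one. Under (10) we have $\omega_0=1/k$, so the physical dwell time is at least $ck$, with $c$ depending only on $\mu$ and $\gamma_0$. Hence (ii) remains true under (10) for any prescribed dwell time, once $k$ is large enough.

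To isolate the effect of switching, define

$$\theta_f(\mu)=\frac12\sup_{\omega>0}\Big(1-\operatorname{Re}\sqrt{1-\frac{\omega^2}{\mu(1+\mathrm i\omega)}}\Big), \tag{19}$$

with the principal square root.

**Theorem 3.** Let $\mu>1$ and $\gamma_0>0$. If $\varepsilon M$ is small enough and $M$ is large enough, then

$$n^{\theta_f(\mu)-\gamma_0}\le c_n^0\le n^{\theta_f(\mu)+\gamma_0}$$

for all large $n$. Moreover, $0<\theta_f(\mu)<\theta_s(\mu)$, and $\theta_s\sim1/(2\mu)$ and $\theta_f\sim1/(4\mu)$ as $\mu\to\infty$.

*Proof:* Small $\omega$ in (19) gives $\theta_f>0$. Since $\operatorname{Re}\lambda_0(\omega)<1$, the real part of the square root is at least $\sqrt{1-1/\mu}$. Thus $4\mu\theta_f(1-\theta_f)\le1$, and $\theta_f<\theta_s$ by (14).

For fixed $\omega$, the bracket in (19) is asymptotic to $\operatorname{Re}\lambda_0(\omega)/(2\mu)$ as $\mu\to\infty$, and $\operatorname{Re}\lambda_0(\omega)$ can be arbitrarily close to $1$. This gives the asymptotic formula for $\theta_f$. The one for $\theta_s$ follows from $\chi(y)\to1$ as $y\to1$.

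For the lower bound, fix $\omega$ nearly attaining the supremum. For small $\beta$ and $\varepsilon$, the equation $\Lambda_\beta(u)=\lambda_\varepsilon(\omega)$ has a solution $u$ close to the square root in (19). Take $n_0=1$ and $M\ge\mu\coth^2\beta$.

The coefficients of the recursion in Lemma 5 converge. By Lemma 4, the limiting recursion has characteristic roots $q^{-(1\pm u)/2}$. Hence $\limsup|f_J|^{1/J}\le q^{-(1-\operatorname{Re}u)/2}$. Since $O(q^J)$ agents are used, (11) gives $c_n^0\ge n^{(1-\operatorname{Re}u)/2-o(1)}$.

For the upper bound, take $2<p<1/\theta_f$. Write $\lambda=X+\mathrm iY$ and put

$$\mathcal P_\alpha=\Big\{X\ge\alpha(1-y^2)+\frac{Y^2}{4y^2\alpha}\Big\}=\{\alpha(1-u^2):|\operatorname{Re}u|\le y\},\qquad\Omega=\bigcup_{\alpha\ge\mu}\mathcal P_\alpha.$$

The set $\Omega$ is closed and convex, and it lies in the sector $|Y|\sqrt{1-y^2}\le yX$.

The curve $\lambda_0(\mathbb R)$ is the zero set of $X|\lambda|^2-Y^2$, and by (19) it misses $\mathcal P_\mu$. So this function is positive on the connected set $\mathcal P_\mu$, which contains $\mu$. Dilation by a factor at least one preserves its positivity. Therefore $\lambda_0(\mathbb R)$ misses $\Omega$.

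When $\varepsilon M$ is small, the curve $\lambda_\varepsilon(\mathbb R)$ misses $\Omega_M=\Omega\cap\{|\lambda|\le2M\}$. Otherwise, take a sequence of intersections with $\varepsilon M\to0$. If $\omega$ is bounded along a subsequence, a limit point lies in $\lambda_0(\mathbb R)\cap\Omega$, which is empty. If $|\omega|\to\infty$, then $|\lambda_\varepsilon(\omega)|\le2M$ forces $\varepsilon\omega\to0$. Then $|\arg\lambda_\varepsilon(\omega)|\to\pi/2$, contrary to the sector bound.

The matrix $A-\lambda\mathbf b\mathbf c^T$ is Hurwitz at $\lambda=\mu$, and hence on a neighborhood of the compact convex set $\Omega_M$. By Lemma 2 and Hölder's inequality, $\|(\lambda I-K)^{-1}\|_p\le1/\mathrm{dist}(\lambda,\Omega_M)$ outside $\Omega_M$. Choose a contour around $\Omega_M$ inside that neighborhood. Cauchy's formula

$$\Phi(t,0)=\frac1{2\pi\mathrm i}\oint e^{t(A-\lambda\mathbf b\mathbf c^T)}\otimes(\lambda I-K)^{-1}\,d\lambda$$

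gives exponential decay in $\ell_p$, uniformly over fixed admissible topologies. Hence $c_n^0\le Cn^{1/p}$. Take $p$ close to $1/\theta_f$. ∎

The power law can be removed by letting the observer gain depend on $n$.

**Theorem 4.** Fix $\underline\lambda<\bar\lambda$ and $k,l$ with $4l\bar\lambda\le k^2$, and let $n\ge2$. If

$$0<k_0\le\frac{l^2\underline\lambda}{k^2(8+4\log2n)},\qquad\text{then}\qquad c_n\le\frac{3(k+2)(2+\log2n)}{l\underline\lambda}.$$

Conversely, $c_n\ge c\log n$ for every $k_0\in(0,l)$, with $c$ independent of $k_0$. A choice $k_0=k_0(n)$ gives $c_n=O(\log n)$ only if $k_0=O(1/\log n)$.

*Proof:* Regard $\zeta$ as an input to the $(\xi,w)$ equations in (15). Since $4\varepsilon M\le1$, their system matrix has nonnegative off-diagonal entries and nonpositive row sums. Its symmetric part has eigenvalues $-\lambda$ and $\lambda-1/\varepsilon$, where $\lambda$ runs over the eigenvalues of $K$. All of these are at most $-\mu$.

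The transition matrix of this subsystem therefore has $\ell_\infty$ norm at most $\min\{1,\sqrt{2n}\,e^{-\mu t}\}$. The integral of this bound is $T=(2+\log2n)/(2\mu)$, and the condition on $k_0$ says that $T\le1/8$.

Let $\bar d=(1+2/k)/\omega_0$ and $Z=\limsup\|(\xi,w)\|_\infty$. The equation $\dot r=(\xi+w)/2-r+d_1+d_2$ gives $\limsup\|\zeta\|_\infty\le2Z+\bar d$. Hence $Z\le T(4Z+3\bar d)$. The same estimates for suprema on finite intervals, with the initial state included, show that $Z$ is finite. Thus $Z\le6T\bar d$, which is the stated bound because $\mu\omega_0=l\underline\lambda/k$.

For the converse, use (12) with $\coth^2\beta=\bar\lambda/\underline\lambda$, $J\ge c\log n$ and $\omega^2=\min\{1,l\underline\lambda/(2k^2)\}$. These choices do not depend on $k_0$, and $\omega^2\le\mu/2$ because $k_0<l$. We obtain

$$c_n\ge\frac{J\omega}{4\sqrt2\,l\bar\lambda}\cdot\frac{e^u-1}{u},\qquad u=\frac{J\omega^2k^2k_0}{4l^2\bar\lambda}.$$

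The last factor is at least $1$, and it stays bounded only if $u$ does. ∎

For illustration, the table gives rounded values of (19) and (14). Under the gain rule (10), these are the limiting exponents as $\bar\lambda/\underline\lambda\to\infty$. The first row corresponds to the smallest position gain that the rule permits.

| $\mu=l\underline\lambda$ | Fixed topology, $\theta_f$ | Switching topology, $\theta_s$ | Bound from the quadratic CLF |
|---|---|---|---|
| 2 | 0.070 | 0.187 | 0.5 |
| 4 | 0.041 | 0.098 | 0.5 |
| 8 | 0.023 | 0.053 | 0.5 |

## 4 Conclusions

With fixed eigenvalue bounds and fixed, uniformly stabilizing gains, the worst tracking error of the observer-based law grows as a power of the number of followers, although the root-mean-square error stays bounded. In the limit of large eigenvalue ratio and large velocity gain, the exponent is the root of (14) and is strictly larger than for fixed topologies. When $4l\bar\lambda\le k^2$, slowing the observer in proportion to $1/\log n$ gives the best order, $\log n$, available within this law. For a finite eigenvalue ratio, Theorem 1 characterizes the exponent but gives no closed formula. Finding one remains open.
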